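# The critical dimension of the accelerated t-SNE

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how long the early exaggeration stage of t-SNE must run before clusters appear when it is optimized by Nesterov's accelerated gradient method. Let $n$ points be sampled from disjoint manifolds of dimension $d$, and let $N$ be $n$ divided by the perplexity. With a small random initialization and strong exaggeration, gradient descent needs order $N^{2/d}$ iterations. Nesterov's method achieves the square root of this number only for $d\le2$. It needs $(N\log N)^{1/3}$ iterations for $d=3$ and $N^{2/(d+3)}$ for $d\ge4$. From dimension three on, the clusters emerge as Gaussian clouds with an explicit common variance that does not depend on their shapes, densities or spectral gaps. Restarting the momentum at doubling intervals attains the optimal order $N^{1/d}$ in every dimension, and no nondecreasing momentum schedule does so. The results hold for the nonlinear iteration with perplexity-calibrated affinities.

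## 1 Introduction

t-distributed stochastic neighbor embedding (t-SNE) (van der Maaten & Hinton, 2008) is a standard way to look for clusters in high-dimensional data. The clusters form during its early exaggeration (EE) stage, which behaves like a linear iteration driven by a graph Laplacian (Linderman & Steinerberger, 2019; Cai & Ma, 2022).

Iwasaki & Hino (2025) extended this description from gradient descent (GD) to the momentum method (MM) and Nesterov's accelerated gradient method (NAG). In their closed-form solution for NAG, a mode with eigenvalue $\sigma>0$ is multiplied by $2J_1(t\sqrt\sigma)/(t\sqrt\sigma)$, where $J_1$ is a Bessel function. They conclude that NAG reveals the same $R$ clusters as GD in less time.

The Bessel factor starts to decay early, but it decays only like $t^{-3/2}$. A random initialization gives each of the $n-R$ residual modes as much weight as each of the $R-1$ modes that distinguish the clusters. We therefore ask: *when do the cluster modes outweigh all the Bessel tails together, so that the clusters can be seen?* The answer depends on how the intrinsic dimension of the data compares with the constant $3$ in Nesterov's friction term $3/t$.

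### 1.1 Contributions

Put $N=n/\text{perplexity}$. For strong exaggeration, the clusters appear after the following numbers of iterations, up to constant factors.

| | $d\le2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| GD and MM | $N^{2/d}$ | $N^{2/3}$ | $N^{2/d}$ |
| NAG | $N^{1/d}$ | $(N\log N)^{1/3}$ | $N^{2/(d+3)}$ |
| NAG with doubling restarts | $N^{1/d}$ | $N^{1/3}$ | $N^{1/d}$ |

- We prove matching upper and lower bounds for every entry. The lower bounds for NAG with $d\ge3$ hold outside a vanishing fraction of the steps. For the weaker exaggerations allowed by Iwasaki & Hino (2025), we locate a sharp cutoff. [Proposition 5.1, Theorems 6.2, 7.2]
- We find the limiting picture for $d\ge3$, including its constant. [Theorem 6.1]
- We show that for $d\ge3$ the Bessel solution predicts a different threshold, $n^{1/3}$, from that of the iteration. [Proposition 6.3]
- We prove that a momentum schedule that is optimal in every dimension cannot be nondecreasing. [Theorem 7.2]

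### 1.2 Key takeaways for t-SNE users

In this regime, the benefit of plain NAG shrinks as the intrinsic dimension grows. Restarting it after blocks of $1,2,4,\dots$ iterations restores the full benefit, and requires no knowledge of the dimension or the spectrum. A fixed threshold on the average residual ratio (ARR) stops too early on large samples. Section 7 gives an explicit alternative.

## 2 Related work

### 2.1 Theory of t-SNE

The discrete-time cluster guarantees of Arora et al. (2018), Linderman & Steinerberger (2019) and Cai & Ma (2022) concern GD on clusters that contract rapidly. Iwasaki & Hino (2025), the closest work, give sufficient conditions for the residual of the linearized NAG flow to be small relative to the whole initialization. The cluster signal is smaller than the initialization by a factor of order $\sqrt n$, so those conditions do not decide visibility.

Jeong & Wu (2024) and Weinkove (2024) study the long-time gradient flow. Murray & Pickarski (2024), Calder et al. (2026) and Li & Mossel (2026) study the objective and its minimizers. The bandwidth asymptotics that we rederive in Appendix A appear in Murray & Pickarski (2024). Our spectral comparison follows the variational method of Burago et al. (2014) and García Trillos et al. (2020).

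### 2.2 Acceleration methods

The Bessel solution for quadratic objectives is due to Su et al. (2016). Neubauer (2017) found that NAG partially saturates on smooth inverse problems. Kindermann (2021) explained this by a Gegenbauer formula, which we use, and showed that larger friction removes the saturation.

For a fixed power-law spectral density, Cunha et al. (2022, Theorem 4.4) obtained three average-case regimes for NAG; see also Bach (2025). The decay exponent $(d+3)/2$ below is the one their calculation gives for the weight $x^{d/2-1}$. Berthier et al. (2020) tuned momentum to the dimension of a network for gossip. Restarts are studied by O'Donoghue & Candès (2015), and geometric restart schedules by Roulet & d'Aspremont (2017).

These results do not determine the t-SNE picture. At the relevant times, the filter oscillates faster than Weyl's law resolves the finite spectrum, so we cannot substitute a limiting density. Moreover, a large mean squared residual could come from a few outliers. We therefore control the variance at individual points, derive the limit law, and transfer it to the nonlinear iteration.

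## 3 The accelerated t-SNE algorithm

Limits are taken as $n\to\infty$, and $a\ll b$ means $a/b\to0$. Positive constants $c,C$ may depend on the data distribution and on fixed parameters. We write $\mathbf L(\cdot)$ for the unnormalized graph Laplacian and put $\mathbf H_n=(\mathbf 1\mathbf 1^\top-\mathbf I)/(n(n-1))$.

For $i\ne j$, let $p_{j|i}\propto\exp(-\|X_i-X_j\|^2/2\tau_i^2)$ and $p_{ij}=(p_{j|i}+p_{i|j})/2n$. The bandwidth $\tau_i$ is chosen so that $p_{\cdot|i}$ has entropy $\log\kappa$, where $\kappa$ is the perplexity. For $\mathbf Y\in\mathbb R^{n\times2}$ with rows $y_i$, put

$$
b_{ij}=\frac1{1+\|y_i-y_j\|^2},\qquad q_{ij}=\frac{b_{ij}}{\sum_{l\ne l'}b_{ll'}},\qquad S_{ij}=(\alpha p_{ij}-q_{ij})b_{ij},\qquad \mathcal G(\mathbf Y)=h\mathbf L(\mathbf S)\mathbf Y .
$$

Here $\alpha$ is the exaggeration and $h$ is the step size. A *schedule* is a deterministic sequence $m_k\in[0,1]$. Starting from $\mathbf Y^{(-1)}=\mathbf Y^{(0)}$, it defines

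$$
\mathbf W^{(k)}=\mathbf Y^{(k)}+m_k(\mathbf Y^{(k)}-\mathbf Y^{(k-1)}),\qquad \mathbf Y^{(k+1)}=\mathbf W^{(k)}-\mathcal G(\mathbf W^{(k)}).\tag{1}
$$

GD has $m_k=0$. For fixed $r>0$, NAG($r$) has $m_k=(k-1)/(k+r-1)$ for $k\ge1$, and NAG means NAG(3). MM has a fixed $m_k=m\in(0,1)$ and evaluates $\mathcal G$ at $\mathbf Y^{(k)}$ instead of $\mathbf W^{(k)}$.

Put $N=n/\kappa$, $D=N^{1/d}$ and $\gamma=h/(n-1)$. We assume the following throughout.

**(D)** The $X_i$ are i.i.d. with a smooth positive density $\rho$ on a compact smooth $d$-dimensional submanifold $M$ of Euclidean space, without boundary. Its $R\ge2$ connected components are the clusters. Also, $\log n\ll\kappa\le n^{1-c}$.

**(T)** The number $\eta=h\alpha/n\in(0,1)$ is fixed, and $\alpha\gg D^2$. Thus $\gamma\sim\eta/\alpha$.

**(I)** The $y_i^{(0)}$ are i.i.d. $\mathcal N(0,\epsilon^2\mathbf I_2)$, independent of the data, with $0<\epsilon\le n^{-1/4}D^{-1}(\log n)^{-2}$.

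By Theorem 4.1 below, $\alpha\gg D^2$ is the assumption $\alpha\gg[n\lambda_{R+1}(\mathbf L(\mathbf P))]^{-1}$ of Iwasaki & Hino (2025). For $d\ge2$ it includes the choice $\alpha\asymp n$ of Linderman & Steinerberger (2019).

Let $a(i)$ be the cluster of $X_i$, let $\bar y_a^{(k)}$ be the mean of cluster $a$ in the embedding, and let $\iota$ be an independent uniform element of $[n]$. The clusters are **visible** at step $k=k(n)$ if

$$
\frac{\|y_\iota^{(k)}-\bar y_{a(\iota)}^{(k)}\|}{\min_{a\ne a'}\|\bar y_a^{(k)}-\bar y_{a'}^{(k)}\|}
$$

tends to $0$ in probability. They are **hidden** if it tends to $\infty$ in probability. A statement holds at a **typical step up to $K$** if it holds when $k$ is drawn independently and uniformly from $[K]$.

## 4 Asymptotic behavior of the spectrum and the update equation

Let $\mathbf P^*$ be $\mathbf P$ with the entries between different clusters set to zero. Let $(\mu_j,\mathbf u_j)$ be the orthonormal eigenpairs of $\mathbf A=n\mathbf L(\mathbf P^*)$, in increasing order, so that $\mu_1=\dots=\mu_R=0$. For $j>R$ put $x_j=\eta\mu_j-\gamma$, and define

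$$
F_i(x)=n\sum_{j>R,\ x_j\le x}\mathbf u_j(i)^2,\qquad F(x)=\frac1n\sum_iF_i(x)=\#\{j>R:x_j\le x\}.
$$

Multiply the Riemannian metric of $M$ by $\rho^{2/d}$, and let $\Lambda_1\le\Lambda_2\le\cdots$ be the Laplace–Beltrami eigenvalues of the new metric. Put

$$
s=\frac1{4\pi eD^2},\qquad \Omega=\frac{(e/\eta)^{d/2}}{\Gamma(1+d/2)}.
$$

**Theorem 4.1.** *(Spectrum of the affinities) On data events of probability tending to one, the following hold.*

1. *Uniformly in $j\le n$, $\mu_j=(1+o(1))(1-e^{-s\Lambda_j})$. Also $\max_{ij}|p_{ij}-p_{ij}^*|\le e^{-cD^2}$.*
2. *For $j>R$, $cD^{-2}\le x_j<1$. For $0<x\le\eta/2$, $F(x)\le CNx^{d/2}$.*
3. *For every sequence $x$ with $D^{-2}\ll x\ll1$,*

$$
\frac1n\sum_i\left|\frac{F_i(x)}{\Omega Nx^{d/2}}-1\right|\to0.\tag{2}
$$

The *filter* $\phi_k(x)$ of a method is its $k$-th iterate on the scalar problem $\mathcal G(y)=xy$, started at $1$. The repulsion amplifies the cluster modes by the nondecreasing *gain* $g_k=\phi_k(-\gamma)\ge1$.

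We call $k$ **admissible** if $k\le\min(D^2\log n,\alpha)$ and $g_k\le\sqrt n$. Every threshold in this paper lies strictly inside this range. With $\bar y^{(0)}$ the overall initial mean, put

$$
z_i^{(k)}=\frac{\sqrt n}{\epsilon g_k}(y_i^{(k)}-\bar y^{(0)}),\qquad c_a=\frac{\sqrt n}{\epsilon}(\bar y_a^{(0)}-\bar y^{(0)}),\qquad \zeta_i^{(k)}=\sqrt n\sum_{j>R}\phi_k(x_j)\mathbf u_j(i)\xi_j .
$$

Here the $\xi_j=\mathbf Y^{(0)\top}\mathbf u_j/\epsilon$ are independent standard Gaussian vectors in $\mathbb R^2$.

**Proposition 4.2.** *(Linearization at the scale of the cluster signal) For MM or any schedule, and for admissible $K$,*

$$
\max_{k\le K}\frac1n\sum_i\big\|z_i^{(k)}-c_{a(i)}-\zeta_i^{(k)}/g_k\big\|^2\to0\quad\text{in probability.}
$$

Let $n_a\asymp n$ be the size of cluster $a$. Given the data, $c_a-c_{a'}$ is centered Gaussian with covariance $(n/n_a+n/n_{a'})\mathbf I_2$, so the centers are at distances of order one. The vectors $\zeta_i^{(k)}$ sum to zero on each cluster, and each is centered Gaussian with covariance $v_{k,i}\mathbf I_2$, where $v_{k,i}=\int\phi_k^2\,dF_i$. Consequently, with limits in probability,

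$$
\text{visible}\iff v_{k,\iota}/g_k^2\to0,\qquad\qquad \text{hidden}\iff v_{k,\iota}/g_k^2\to\infty.\tag{3}
$$

## 5 Cluster formation with constant momentum coefficient

**Proposition 5.1.** *For GD and MM, the clusters are hidden at every $k\ll D^2$ and visible at every admissible $k\gg D^2$.*

This is the time given by the spectral gap $\mu_{R+1}\asymp D^{-2}$. The same reasoning would suggest the time $D$ for NAG.

## 6 Cluster formation with NAG

For $d\ge r$, define

$$
\mathcal V(k)=\frac{2^{r-1}\Gamma(\frac{r+1}2)^2}{\pi\,\Gamma(\frac d2)}\Big(\frac e\eta\Big)^{d/2}\frac{N}{k^{(d+r)/2}}\times\begin{cases}\Gamma(\frac{d-r}2),&d>r,\\[2pt] \log\min(k,D^2/k),&d=r,\end{cases}\tag{4}
$$

and put $\omega_k^2=\mathcal V(k)/g_k^2$. Appendix C shows that, for $k=O(D^2)$ and $u=k\sqrt\gamma$,

$$
g_k\sim\Gamma\big(\tfrac{r+1}2\big)(2/u)^{(r-1)/2}I_{(r-1)/2}(u)\asymp(1+u)^{-r/2}e^u.\tag{5}
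$$

For $r=3$ this is the modified Bessel factor $2I_1(u)/u$ of Iwasaki & Hino (2025).

**Theorem 6.1.** *(Universal Gaussian clouds) Run NAG($r$) with $d\ge r$. Let $K$ be admissible, with $\log n\ll K\ll D^2$ and $\liminf\omega_K>0$. Let $S$ be any subset of cluster $a$ that is chosen from the data and has $|S|\ge cn$. At a typical step $k$ up to $K$, the empirical distribution of*

$$
\big\{(z_i^{(k)}-c_a)/\omega_k:\ i\in S\big\}
$$

*converges weakly, in probability, to $\mathcal N(0,\mathbf I_2)$.*

Thus every macroscopic part of a cluster is drawn as the same cloud, and all clusters have the same width. The width depends on the data distribution only through $d$.

Define

$$
T=\begin{cases}N^{1/d},&d<r,\\ (N\log N)^{1/d},&d=r,\\ N^{2/(d+r)},&d>r.\end{cases}
$$

**Theorem 6.2.** *(Critical dimension) Run NAG($r$).*

1. *Suppose $\alpha\ge cT^2$. The clusters are visible at every admissible $k\gg T$. They are hidden at a typical step up to any $K\ll T$.*
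2. *Suppose $\alpha\ll T^2$, which forces $d\ge r$. Put $k^*=\frac12\gamma^{-1/2}\log\mathcal V(\gamma^{-1/2})$ and fix $\beta\in(0,\frac12)$. All steps up to $\frac32k^*$ are admissible. The clusters are visible at every admissible $k\ge(1+\beta)k^*$. They are hidden at a typical step up to any $K\le(1-\beta)k^*$.*

For $d\ge r$, both thresholds are $\gg D$. Hence, for every exaggeration allowed by (T), **NAG is quadratically faster than GD if and only if $d\le2$.**

With $t=k\sqrt h$, conditions (T1.N) and (T2.N) of Iwasaki & Hino (2025) become $D\ll k\ll\sqrt\alpha$. If $d\ge3$ and $D^2\ll\alpha\le T^2$, this window is nonempty, but the clusters are hidden at its typical steps.

The closed form itself has a different threshold. Put $\Phi(y)=2J_1(\sqrt y)/\sqrt y$. At time $t=k\sqrt h$, for real $k\ge0$, the solution of their differential equation is

$$
\Phi\big(k^2h\,\mathbf L(\alpha\mathbf P-\mathbf H_n)\big)\mathbf Y^{(0)}.\tag{6}
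$$

**Proposition 6.3.** *Let $d\ge3$ and $\alpha\ge n$. In the embedding (6), the clusters are visible if $n^{1/3}\ll k\ll n^{1/2}$. They are hidden if $k$ is uniform on $[0,K]$ with $1\ll K\ll n^{1/3}$.*

We have $n^{1/3}\gg T$ for $d\ge3$, and $n^{1/3}\gg D^2$ for $d\ge6$. From dimension six on, the closed form for NAG therefore shows the clusters later than plain GD does. The iteration does better because its filter contains a factor $(1-x)^{(k+1)/2}$ that disappears in the continuous limit.

## 7 Stop timing

The ARR of Iwasaki & Hino (2025) is $A_{\rm res}/(A_{\rm main}+A_{\rm res})$. Here $A_{\rm main}$ and $A_{\rm res}$ are the mean absolute eigencoefficients of the embedding over the first $R$ and the last $n-R$ modes.

**Proposition 7.1.** *The ARR of (6) tends to zero in probability along every sequence $k\to\infty$.*

A fixed threshold is therefore crossed after a time that is bounded in probability, long before the clusters appear. Theorem 6.1 gives an alternative that needs no eigendecomposition. For NAG with $d\ge4$ and $\alpha\gg T^2$, the clouds have a prescribed width $\omega$ at typical steps near

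$$
k=\left(\frac{4\,(e/\eta)^{d/2}\,\Gamma(\frac{d-3}2)}{\pi\,\Gamma(\frac d2)}\cdot\frac{n}{\kappa\,\omega^2}\right)^{2/(d+3)}.
$$

### 7.1 Restarts

If $d$ is known, any friction $r>d$ gives the time $D$. If it is unknown, one can run NAG afresh on blocks of lengths $1,2,4,\dots$. This is the schedule

$$
m_k=\frac{\max(j-1,0)}{j+2}\qquad\text{for }k=2^l-1+j,\quad 0\le j<2^l.\tag{7}
$$

**Theorem 7.2.** *(Optimal schedules)*

1. *For every schedule, even one depending on $n$, the clusters are hidden at every $k\ll D$.*
2. *For schedule (7) and every $d$, they are visible at every admissible $k\gg D$.*
3. *No fixed nondecreasing schedule has property 2. For each such schedule there is a dimension $d$ with the following property. For all data of that dimension, with $\kappa=\log^2n$ and $\alpha=n^5$, visibility fails at some admissible $k\gg D$ along a subsequence of $n$.*

## 8 Conclusion

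The friction constant in Nesterov's method is a critical dimension for t-SNE. Below it, the spectral gap decides when clusters appear. At and above it, the accumulated tails of the residual modes decide, and the picture is universal. Doubling restarts remove the critical dimension.

The results are asymptotic. They require growing exaggeration, perplexity $\gg\log n$ and a polynomially small initialization. They do not cover constant exaggeration or the embedding stage, and for NAG with $d\ge3$ they do not exclude visibility at a vanishing fraction of earlier steps.

# A Proof of Theorem 4.1

We use the rescaled metric on $M$. Its volume measure $\nu$ is the law of $X_i$. Let $\operatorname{dist}$ be its distance, which is infinite between components. Let $\mathsf h_t$ be its heat kernel and $\psi_j$ its orthonormal eigenfunctions. We use the following standard facts (Chavel, 1984; Li & Yau, 1986; Hörmander, 1968).

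**(G1)** For $t\le1$, $\mathsf h_t\le Ct^{-d/2}e^{-c\operatorname{dist}^2/t}$. For fixed $L$ and $t\to0$, $\mathsf h_t\sim(4\pi t)^{-d/2}e^{-\operatorname{dist}^2/4t}$ uniformly on $\operatorname{dist}\le L\sqrt t$.

**(G2)** As $\Lambda\to\infty$, $\#\{j:\Lambda_j\le\Lambda\}\sim(\Lambda/4\pi)^{d/2}/\Gamma(1+d/2)$. As $J\to\infty$, $J^{-1}\sum_{j\le J}\psi_j^2\to1$ uniformly.

## A.1 Cells and bandwidths

Choose $\delta$ with $(\log n/n)^{1/d}\ll\delta\ll\sqrt s$, which is possible because $\kappa\gg\log n$. The Voronoi cells of a maximal $\delta$-separated set have diameter at most $2\delta$ and measure at least $c\delta^d$. By Chernoff's bound, with probability tending to one every cell $V$ contains $(1+o(1))n\nu(V)$ samples. All the appendices work on this event.

Divide each cell equally among its samples. This partitions $M$ into sets $U_i\subseteq B(X_i,2\delta)$ with $\nu(U_i)=(1+o(1))/n$.

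Try the bandwidth $\tau^2=2bs\,\rho(X_i)^{-2/d}$ with $b\in[\frac12,2]$, and put $t_j=\|X_i-X_j\|^2/2\tau^2$. At distances $O(\sqrt s)$ we have $t_j\sim\operatorname{dist}(X_i,X_j)^2/4bs$. On the whole component of $X_i$ we have $t_j\ge c\operatorname{dist}(X_i,X_j)^2/s$, and on other components $t_j\ge c/s$. Riemann sums over the $U_j$ give, uniformly in $i$ and $b$,

$$
\sum_{j\ne i}e^{-t_j}\sim n(4\pi bs)^{d/2},\qquad \sum_{j\ne i}t_je^{-t_j}\sim\frac d2\,n(4\pi bs)^{d/2}.
$$

The perplexity is therefore asymptotic to $n(4\pi ebs)^{d/2}=b^{d/2}\kappa$. Perplexity increases with $\tau$, so the calibrated bandwidths have $b\to1$ uniformly.

It follows that $n^2p_{ij}\sim\mathsf h_s(X_i,X_j)$ uniformly on $0<\operatorname{dist}\le L\sqrt s$, and that $n^2p^*_{ij}\le Cs^{-d/2}e^{-c\operatorname{dist}^2/s}$ everywhere. Between clusters, $p_{ij}\le e^{-cD^2}$.

## A.2 Eigenvalues

For $f\in L^2(\nu)$ put

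$$
\mathcal E(f)=\frac12\iint\mathsf h_s(x,y)(f(x)-f(y))^2=\sum_j(1-e^{-s\Lambda_j})\langle f,\psi_j\rangle^2,\qquad \mathcal D_t(f)=\iint_{\operatorname{dist}\le t}(f(x)-f(y))^2 .
$$

If $\operatorname{dist}(x,y)\le3t/2$, the ball of radius $t/4$ about a midpoint lies within distance $t$ of both points. Average the inequality

$$
(f(x)-f(y))^2\le2(f(x)-f(w))^2+2(f(w)-f(y))^2
$$

over $w$ in this ball, and integrate over $x,y$. Balls of radius $t$ have measure $\asymp\min(t,1)^d$, so $\mathcal D_{3t/2}\le C\mathcal D_t$. With (G1), this gives $\mathcal D_{\ell\sqrt s}\le C\ell^Cs^{d/2}\mathcal E$ for $\ell\ge1$.

Identify $\mathbf f\in\mathbb R^n$ with the step function $f=\sum_if_i1_{U_i}$. The form $n^{-1}\mathbf f^\top\mathbf A\mathbf f$ is obtained from $\mathcal E(f)$ by replacing $\mathsf h_s$ on $U_i\times U_j$ with $p^*_{ij}/(\nu(U_i)\nu(U_j))$. For $i\ne j$, the two kernels are asymptotically equal on $\operatorname{dist}\le L\sqrt s$. Larger distances contribute at most $C\sum_{\ell\ge L}\ell^Ce^{-c\ell^2}\mathcal E(f)$ to either form. Letting $n\to\infty$ and then $L\to\infty$, we obtain, uniformly in $\mathbf f$,

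$$
n^{-1}\mathbf f^\top\mathbf A\mathbf f=(1+o(1))\mathcal E(f),\qquad n^{-1}\|\mathbf f\|^2=(1+o(1))\|f\|^2.\tag{A.1}
$$

The min–max principle gives $\mu_j\ge(1-o(1))(1-e^{-s\Lambda_j})$. Since $\mathcal E(f)\le\|f\|^2$, we also have $\mu_n\le1+o(1)$.

Let $\Pi$ be the orthogonal projection onto step functions. Compare $f$ on $U_i$ with its average over $B(X_i,2\delta)$, and use (G1) at $t=\delta^2$. This gives

$$
\|f-\Pi f\|^2\le C\delta^{-d}\mathcal D_{4\delta}(f)\le C\delta^2\sum_j\Lambda_j\langle f,\psi_j\rangle^2 .
$$

On the span of the $\psi_j$ with $s\Lambda_j\le L$, the right side is at most $C_L(\delta^2/s)\mathcal E(f)=o(1)\mathcal E(f)$. On this span, therefore,

$$
\|f-\Pi f\|=o(1)\|f\|,\qquad \mathcal E(\Pi f)=(1+o(1))\mathcal E(f).\tag{A.2}
$$

Min–max now gives the matching upper bound on $\mu_j$ when $s\Lambda_j\le L$. For the other $j$, use $\mu_j\le1+o(1)$ and let $L\to\infty$. This proves part 1.

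Since $\gamma\ll D^{-2}$, we have $x_j\sim\eta\mu_j$ uniformly in $j>R$. Then (G2) gives part 2, and also $F(x)\sim\Omega Nx^{d/2}$ for $D^{-2}\ll x\ll1$.

## A.3 The local law

Let $J=R+F(x)$, so that $J\to\infty$ and $s\Lambda_J\to0$. Let $\mathbf f_j$ be the vector of values of $\Pi\psi_j$. By (A.1) and (A.2), a suitable multiple $\Theta=(1+o(1))n^{-1}\sum_{j\le J}\mathbf f_j\mathbf f_j^\top$ satisfies

$$
0\preceq\Theta\preceq\mathbf I,\qquad \operatorname{tr}\Theta=J-o(J),\qquad \operatorname{tr}(\mathbf A\Theta)=(1+o(1))\sum_{j\le J}\mu_j .
$$

Put $\vartheta_j=\mathbf u_j^\top\Theta\mathbf u_j\in[0,1]$. Then

$$
\sum_j(\mu_j-\mu_J)(\vartheta_j-1_{j\le J})=\operatorname{tr}(\mathbf A\Theta)-\sum_{j\le J}\mu_j+\mu_J(J-\operatorname{tr}\Theta)=o(J\mu_J).
$$

Every term on the left is nonnegative. For fixed $\beta>0$, (G2) gives $\mu_J-\mu_j\ge c_\beta\mu_J$ when $j\le(1-\beta)J$. Hence $\sum_{j\le J}(1-\vartheta_j)=o(J)$.

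Put $\Theta'=\sum_{j\le J}\mathbf u_j\mathbf u_j^\top$. We obtain $\|\Theta-\Theta'\|_F^2\le2\sum_{j\le J}(1-\vartheta_j)=o(J)$. The difference has rank at most $2J$, so its trace norm is $o(J)$. In particular, $\sum_i|\Theta_{ii}-\Theta'_{ii}|=o(J)$.

By (A.2) and (G2), $\int|\sum_{j\le J}(\Pi\psi_j)^2-J|\,d\nu=o(J)$, and so $\sum_i|\Theta_{ii}-J/n|=o(J)$. Since $F_i(x)=n\Theta'_{ii}-n/n_{a(i)}$, this proves (2). $\square$

# B The update equation

## B.1 Scalar estimates

For a schedule, the scalar recursion is $w_{k+1}=(1-x)(w_k+m_k\dot w_k)$, where $\dot w_k=w_k-w_{k-1}$. Let $G_{k,l}(x)$ be the solution with $G_{l,l}=0$ and $G_{l+1,l}=1$.

For $0<x<1$ put $\mathcal H_k=xw_k^2+(1-x)\dot w_k^2$. Expanding gives

$$
\mathcal H_{k+1}=(1-x)\big[xw_k^2+(1-x)m_k^2\dot w_k^2\big],
$$

and hence

$$
(1-x)m_k^2\mathcal H_k\le\mathcal H_{k+1}\le(1-x)\mathcal H_k.\tag{B.1}
$$

For the filter, $\mathcal H_0=x$. For $G_{\cdot,l}$, $\mathcal H_{l+1}=1$. Together with $\dot w_{k+1}=(1-x)m_k\dot w_k-xw_k$, this gives

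$$
\phi_k^2\le e^{-kx},\qquad xG_{k,l}^2\le1,\qquad |\dot\phi_{k+1}|\le m_k|\dot\phi_k|+x,\qquad \phi_k\ge1-k^2x.\tag{B.2}
$$

At $x=-\gamma$, induction gives $g_{k+1}\ge(1+\gamma)g_k$ and $\dot g_{k+1}\le\dot g_k+2\gamma g_k$. Thus $g_k-1\le2\gamma k^2g_k$, and $g_k\to1$ whenever $k^2\ll\alpha$.

At $x=-\gamma$, the increments of $k\mapsto G_{k,l}/g_k$ start at $1/g_{l+1}\le1$. Each is the previous one multiplied by $(1+\gamma)m_kg_{k-1}/g_{k+1}\in[0,1]$. Hence

$$
0\le G_{k,l}(-\gamma)\le kg_k.\tag{B.3}
$$

For MM, the transfer matrix has characteristic polynomial $z^2-(1+m-x)z+m$. Near $x=0$ its roots are simple and equal $1-x/(1-m)+O(x^2)$ and $m+O(x)$. For $0<x\le1$, both lie in the open unit disk. By diagonalization near $0$ and compactness elsewhere, the $k$-th power has norm at most $Ce^{-ckx}$ on $[0,1]$. At $x=-\gamma$ its norm is at most $C$ when $k\gamma\le1$. Thus, for MM and GD at admissible steps and $0<x<1$,

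$$
|\phi_k(x)|\le Ce^{-ckx},\qquad \phi_k(x)\ge1-Ckx,\qquad |G_{k,l}(x)|+|G_{k,l}(-\gamma)|+g_k\le C.\tag{B.4}
$$

The middle inequality follows from $|\dot\phi_{k+1}|\le m|\dot\phi_k|+Cx$.

## B.2 Proof of Proposition 4.2

The iteration preserves the mean and commutes with translations, so we subtract $\bar y^{(0)}$. On $\mathbf 1^\perp$, the matrix $\mathbf B=h\mathbf L(\alpha\mathbf P^*-\mathbf H_n)$ equals $\eta\mathbf A-\gamma\mathbf I$. The rows of $\phi_k(\mathbf B)\mathbf Y^{(0)}$ are $\epsilon n^{-1/2}(g_kc_{a(i)}+\zeta_i^{(k)})$.

Let $\mathbf Y$ be centered, with diameter at most $\Delta\le\frac12$. Then $\|\mathbf Y\|_F\le\sqrt n\Delta$. The off-diagonal entries of $\alpha\mathbf P^*-\mathbf H_n-\mathbf S$ are

$$
\alpha p^*_{ij}(1-b_{ij})+\Big(q_{ij}b_{ij}-\frac1{n(n-1)}\Big)-\alpha(p_{ij}-p_{ij}^*)b_{ij}.
$$

Apply $h\mathbf L$ to each term. The first result lies between $0$ and $\Delta^2\eta\mathbf A$ in the semidefinite order. The second has norm at most $C\gamma\Delta^2$. The third has norm at most $n^{-10}$, because $D\ge n^c$. Hence

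$$
\mathbf B\mathbf Y-\mathcal G(\mathbf Y)=(\eta\mathbf A)^{1/2}\mathbf f+\mathbf f',\qquad \|\mathbf f\|_F\le\sqrt n\Delta^3,\qquad \|\mathbf f'\|_F\le C\sqrt n\Delta(\gamma\Delta^2+n^{-10}).\tag{B.5}
$$

Let $\mathbf f_l,\mathbf f_l'$ be these terms at the point where step $l$ evaluates $\mathcal G$. The error $\mathbf E^{(k)}=\mathbf Y^{(k)}-\phi_k(\mathbf B)\mathbf Y^{(0)}$ is

$$
\mathbf E^{(k)}=\sum_{l<k}G_{k,l}(\mathbf B)\big[(\eta\mathbf A)^{1/2}\mathbf f_l+\mathbf f_l'\big].
$$

Split it into a part $\mathbf E_\parallel^{(k)}$ that is constant on clusters and the orthogonal part $\mathbf E_\perp^{(k)}$. Put $e_k=\|\mathbf E_\perp^{(k)}\|_F+\|\mathbf E_\parallel^{(k)}\|_F/g_k$.

Each entry of the linear solution is centered Gaussian with variance at most $C\epsilon^2(1+g_K^2/n)\le C\epsilon^2$. By a union bound, with probability tending to one all entries up to step $K$ are at most $C\epsilon\sqrt{\log n}$ in absolute value.

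On this event, suppose that $e_l\le\epsilon$ for all $l<k$. Since $g_l\le\sqrt n$, the rows of $\mathbf E^{(l)}$ are $O(\epsilon)$. Thus (B.5) applies at all steps $l<k$ with $\Delta=C\epsilon\sqrt{\log n}$.

By Section B.1, we have $\sqrt{\eta\mu_j}\,|G_{k,l}(x_j)|\le C$, $|G_{k,l}(x_j)|\le CD$ and $|G_{k,l}(-\gamma)|\le CKg_k$. The term $(\eta\mathbf A)^{1/2}\mathbf f_l$ has no component that is constant on clusters. Using $(D+K)\gamma\le C$, $K\le D^2\log n$ and (I), we get

$$
e_k\le CK\sqrt n\big[\Delta^3+(D+K)\Delta(\gamma\Delta^2+n^{-10})\big]\le C\epsilon(\log n)^{-3/2}.
$$

This closes the induction. The quantity in the proposition is at most $\max_{k\le K}e_k^2/\epsilon^2$, which tends to zero. $\square$

## B.3 Proof of Proposition 5.1

If $k\ll D^2$, choose $x$ with $D^{-2}\ll x\ll1/(k+1)$. By (B.4) and (2), $g_k\le C$ and $v_{k,\iota}\ge F_\iota(x)/4\to\infty$ in probability.

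If $k\gg D^2$, then (B.4) and Theorem 4.1 give

$$
\frac1n\sum_iv_{k,i}\le C\sum_{j>R}e^{-ckx_j}\le C(Nk^{-d/2}+ne^{-ck})\to0.
$$

Both claims follow from (3). $\square$

# C Proofs for NAG

## C.1 The filter

Kindermann (2021, Theorem 1, Eq. (13) and Proposition 2) proves that, for NAG($r$) and $k\ge1$,

$$
\phi_k(x)=(1-x)^{\frac{k+1}2}\frac{C^{(r/2)}_{k-1}(\sqrt{1-x})}{C^{(r/2)}_{k-1}(1)},\qquad \phi_k(x)^2\le C(1+k^2x)^{-r/2}e^{-kx}\quad(0\le x\le1).\tag{C.1}
$$

Here $C^{(r/2)}_{k-1}$ is a Gegenbauer polynomial, and the first formula is a polynomial identity. Szegő (1975, Theorem 8.21.13) gives, uniformly for $1/k\le\theta\le\pi/2$,

$$
\frac{C^{(r/2)}_{k-1}(\cos\theta)}{C^{(r/2)}_{k-1}(1)}=\frac{B_r}{(k\sin\theta)^{r/2}}\Big[\cos\Big(\big(k-1+\tfrac r2\big)\theta-\tfrac{r\pi}4\Big)+O\Big(\frac1{k\theta}\Big)\Big],\qquad B_r^2=\frac{2^r\Gamma(\frac{r+1}2)^2}\pi.\tag{C.2}
$$

At $x=-\gamma$, Laplace's integral for Gegenbauer polynomials expresses the ratio in (C.1) as the average of $(\sqrt{1+\gamma}+\sqrt\gamma\cos\varphi)^{k-1}$ over $[0,\pi]$, with weight $\sin^{r-1}\varphi$. If $k\gamma\to0$, the integrand is uniformly asymptotic to $e^{u\cos\varphi}$. The average of the latter is Poisson's integral for the modified Bessel function. This proves (5).

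Call an interval $(x,2x]$ a *window*. By (C.1) and Theorem 4.1, for $x\le\eta/4$,

$$
\int_{(x,2x]}\phi_k^2\,dF\le CNx^{d/2}(1+k^2x)^{-r/2}e^{-kx},\qquad \int_{(\eta/4,1)}\phi_k^2\,dF\le ne^{-\eta k/4}.\tag{C.3}
$$

Windows below $cD^{-2}$ are empty. Summing over dyadic windows gives, for every $k\ge D$,

$$
\frac1n\sum_iv_{k,i}\le C\,\overline{\mathcal V}(k),\qquad \overline{\mathcal V}(k)=\begin{cases}(D/k)^r,&d<r,\\ Nk^{-d}\log N,&d=r,\\ Nk^{-(d+r)/2},&d>r.\end{cases}\tag{C.4}
$$

## C.2 The variance at a typical point

**Lemma C.1.** *Let $d\ge r$ and $\log n\ll K\ll D^2$. At a typical step up to $K$, $v_{k,\iota}/\mathcal V(k)\to1$ in probability.*

*Proof.* It suffices to take $k$ uniform on the integers in $[K,2K)$, because finitely many ranges of this type cover any prescribed fraction of the steps. In this proof, expectations are over $(k,\iota)$. Put $x_-=\max(K^{-2},D^{-2})$.

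*One window.* Let $x_-\ll x=O(1/K)$. We claim that

$$
\int_{(x,2x]}\phi_k^2\,dF_\iota=(1+o(1))\,\frac{B_r^2}2\,\Omega N\int_x^{2x}(k^2y)^{-r/2}e^{-ky}\,d(y^{d/2}),\tag{C.5}
$$

where the $o(1)$ tends to zero in $L^1$.

Define a measure on $(1,2]$ by $\pi_i((1,t])=(F_i(tx)-F_i(x))/(\Omega Nx^{d/2})$. By (2) and monotonicity,

$$
\mathbb E\sup_{1\le t\le2}\big|\pi_\iota((1,t])-(t^{d/2}-1)\big|\to0.\tag{C.6}
$$

Put $\theta(y)=\arcsin\sqrt y$. On the window, $k\sqrt y\to\infty$ and $ky^2\to0$. So (C.1) and (C.2) give, uniformly,

$$
\phi_k(y)^2=\frac{B_r^2}2(k^2y)^{-r/2}e^{-ky}\big[1+\cos(2k\theta(y)-r\pi/2)+o(1)\big].
$$

The functions $t\mapsto t^{-r/2}e^{-kxt}$ are uniformly Lipschitz on $[1,2]$ and are bounded above and below. By (C.6), the terms without the cosine give (C.5).

For the cosine term, approximate these functions by step functions on a fixed fine partition. It then suffices to show that, for each fixed interval $Q\subseteq(1,2]$, the variable

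$$
Z=\int_Q\exp\big(2\sqrt{-1}\,k\theta(tx)\big)\,d\pi_\iota(t)
$$

tends to zero in $L^1$. Summing a geometric series in $k$ gives

$$
\mathbb E\big[|Z|^2\mid\iota\big]\le\iint\min\Big(1,\frac C{K\sqrt x\,|t-t'|}\Big)\,d\pi_\iota(t)\,d\pi_\iota(t').
$$

The right side tends to zero in probability, because $K\sqrt x\to\infty$ and the limit measure in (C.6) has no atoms. Also $|Z|\le\pi_\iota((1,2])$, which is uniformly integrable by (C.6). This proves (C.5). Since it holds for every allowed sequence $x$, it holds uniformly between any two such sequences.

*The case $d>r$.* Apply (C.5) to the windows with $x=2^l/K$ and $|l|\le L$. By (C.3), the rest of the spectrum has mean contribution at most $(\varepsilon_L+o(1))\mathcal V(K)$, where $\varepsilon_L\to0$ as $L\to\infty$. Letting $n\to\infty$ and then $L\to\infty$ leaves

$$
\frac{B_r^2}2\,\Omega N\,\frac d2\,k^{-r}\int_0^\infty y^{(d-r)/2-1}e^{-ky}\,dy=\mathcal V(k).
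$$

*The case $d=r$.* Put $\ell=\log(1/(Kx_-))=\log\min(K,D^2/K)$, which tends to infinity. Apply (C.5) to the dyadic windows between $\ell x_-$ and $1/K$. Over their union,

$$
\int e^{-ky}\,\frac{dy}y=\ell+O(\log\ell).
$$

By (C.3), the rest of the spectrum has mean contribution $O(NK^{-d}\log\ell)$, which is $o(\mathcal V(K))$. Finally, $\ell=\log\min(k,D^2/k)+O(1)$, so the total is again asymptotic to $\mathcal V(k)$. $\square$

## C.3 Proof of Theorem 6.1

We may restrict to $k\in[\beta K,K]$ for an arbitrary fixed $\beta>0$. There $\omega_k$ is bounded below. Proposition 4.2 therefore lets us replace $(z_i^{(k)}-c_a)/\omega_k$ by $\zeta_i^{(k)}/\sqrt{\mathcal V(k)}$.

For a bounded Lipschitz function $\chi$ on $\mathbb R^2$, consider

$$
\frac1{|S|}\sum_{i\in S}\chi\big(\zeta_i^{(k)}/\sqrt{\mathcal V(k)}\big).
$$

By Lemma C.1, its conditional mean given the data and $k$ converges in probability to the standard Gaussian mean of $\chi$.

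As a function of $(\xi_j)_{j>R}$, its squared Lipschitz constant is at most

$$
\frac{C\max_{j>R}\phi_k(x_j)^2}{\mathcal V(k)}\le\frac{C(D/k)^r}{\mathcal V(k)}.
$$

This is $O((k/D^2)^{(d-r)/2})$ if $d>r$, and $O(1/\log\min(k,D^2/k))$ if $d=r$. Both tend to zero. By the Gaussian Poincaré inequality, the conditional variance tends to zero as well. $\square$

## C.4 Proof of Theorem 6.2

Steps $k\ll D$ are covered by Theorem 7.2(1), which is proved independently in Section D.2. This gives the lower bound when $d<r$. When $d\ge r$, it lets us assume $K\ge\sqrt D$.

For $d\ge r$ and $D^{1/3}\le k\le T\log n$, we have $\mathcal V(k)\asymp\overline{\mathcal V}(k)$. Moreover, $\overline{\mathcal V}(k)/g_k^2$ is decreasing. By (3), (C.4) and Lemma C.1, it remains to find where this ratio passes from $\infty$ to $0$.

In part 1, $\overline{\mathcal V}(k)\to0$ for $k\gg T$. For $k\ll T$, we have $\overline{\mathcal V}(k)\to\infty$ and $g_k\to1$.

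In part 2, put $k_0=\gamma^{-1/2}$ and $b=\log\mathcal V(k_0)$. Since $D\ll k_0\ll T$, we have $b\to\infty$, and eventually $b\le\frac12\log N$. For $k=uk_0$ with $u\asymp b$, formulas (4) and (5) give

$$
\log\big(\mathcal V(k)/g_k^2\big)=b-2u+O(\log b).
$$

This tends to $+\infty$ at $u=(1-\beta)b/2$ and to $-\infty$ at $u=(1+\beta)b/2$. At $k\le\frac32k^*$ we have $k\ll D^2$ and $g_k^2\le Ce^{3b/2}\le CN^{3/4}\le n$, so these steps are admissible. $\square$

## C.5 Proof of Proposition 6.3

For symmetric matrices, $\|f(\mathbf B)-f(\mathbf B')\|_F\le\operatorname{Lip}(f)\|\mathbf B-\mathbf B'\|_F$. Here $k^2\gamma\to0$, and $x\mapsto\Phi(k^2x)$ is $Ck^2$-Lipschitz on $[-\gamma,\infty)$. By Theorem 4.1, replacing $\mathbf P$ with $\mathbf P^*$ changes (6) by $o(\epsilon)$ in Frobenius norm, in probability. So (3) applies with the filter $\Phi(k^2x)$ and a gain tending to one.

For $d\ge3$, Theorem 4.1 gives $\sum_{j>R}x_j^{-3/2}\le C(n+N\log N)\le Cn$. The mean variance is therefore at most $Cn/k^3$, which proves visibility.

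For the lower bound, the measure $dF_\iota$ has total mass $n-O(1)$. Its mass below $\eta/2$ has mean $O(N)=o(n)$. With probability tending to one, it thus gives mass at least $n/2$ to $(\eta/2,1)$.

Fix $\beta>0$. We use the expansion $J_1(u)=\sqrt{2/(\pi u)}\,[\cos(u-3\pi/4)+O(1/u)]$. Uniformly for $x\in(\eta/2,1)$, it gives

$$
\Pr_k\big(\Phi(k^2x)^2<\beta^2K^{-3}\big)\le C\beta+o(1).
$$

By Markov's inequality, the $x$ satisfying this inequality have mass at most $n/4$, with probability at least $1-C\beta-o(1)$. On both events, $v_{k,\iota}\ge\beta^2n/(4K^3)\to\infty$. Now let $\beta\to0$. $\square$

# D Stop timing and restarts

## D.1 Proof of Proposition 7.1

The constant mode is unchanged by (6). So $A_{\rm main}/\epsilon$ is at least a fixed multiple of the norm of a standard Gaussian vector.

By Theorem 4.1 and Weyl's perturbation inequality, the last $n-R$ eigenvalues of $h\mathbf L(\alpha\mathbf P-\mathbf H_n)$ are positive, and all but $O(N)$ of them exceed $\eta/3$. Given the data, $\mathbb E A_{\rm res}/\epsilon\le C(k^{-3/2}+N/n)\to0$. $\square$

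## D.2 Proof of Theorem 7.2

*Part 1.* If $k\ll D$, then $g_k\to1$ and $k$ is admissible. Choose $x$ with $D^{-2}\ll x\ll(k+1)^{-2}$. By (B.2) and (2), $v_{k,\iota}\ge F_\iota(x)/4\to\infty$ in probability. Apply (3).

*Part 2.* The momentum vanishes at the start of each block. The filter is therefore a product of NAG filters, one for each block. The last $d$ complete blocks have lengths at least $c_dk$. Apply (C.1) to these blocks and the first bound in (B.2) to the others. This gives

$$
\phi_k(x)^2\le C(1+k^2x)^{-3d/2}e^{-kx}.
$$

This is the bound in (C.1) with $r=3d>d$. The derivation of (C.4) bounds the mean variance by $C(D/k)^{3d}$, which tends to zero.

*Part 3.* Since $\alpha=n^5$, every $k\le D^2$ is admissible and has $g_k\to1$. Put $r_k=k(1-m_k)\le k$.

Suppose first that $r_k\to\infty$ along a subsequence. For any $d$, choose sample sizes with $D\asymp kr_k^{-1/4}$ along it. Then $D\ll k\le D^2$. By monotonicity of the schedule and (B.2), $|\dot\phi_l(x)|\le x/(1-m_k)$ for $l\le k$. Hence

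$$
\phi_k(x)\ge1-k^2x/r_k.
$$

The point $x=r_k/(2k^2)$ satisfies $D^{-2}\ll x\ll1$. Therefore $v_{k,\iota}\ge F_\iota(x)/4\to\infty$, and the clusters are hidden.

Suppose instead that $r_k\le r$ for all $k$. Take $d>6(2r+1)$ and $k=\lfloor D^{3/2}\rfloor$, and fix an integer $l_0>2r$. For $x\in(1/k,2/k]$ and large $n$, (B.2) gives $\mathcal H_{l_0}\ge x/4$ for the filter. By (B.1),

$$
3\big(\phi_k(x)^2+\phi_{k-1}(x)^2\big)\ge\mathcal H_k\ge\frac x4(1-x)^k\prod_{l=l_0}^{k-1}\Big(1-\frac rl\Big)^2\ge ck^{-2r-1}.
$$

Integrate over this window and apply (2). With probability tending to one,

$$
v_{k,\iota}+v_{k-1,\iota}\ge ck^{-2r-1}Nk^{-d/2}\ge cD^{d/4-3(2r+1)/2}\to\infty.
$$

By (3), the clusters cannot be visible along both of the sequences $k$ and $k-1$, although both are $\gg D$. $\square$
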